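# Straight-Through Gradients of Stochastic Oscillators at the Coherence Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the propensity straight-through (PST) estimator computes when a chemical oscillator is followed until it begins to lose phase coherence. At system size Ω this takes of order Ω² reactions. Although PST is locally exact as Ω → ∞, its derivative of the phase converges on this scale to a diffusion with multiplicative noise. The bias has the same order as the gradient, and we obtain it in closed form from integrals of the jump covariance around the limit cycle. As a consequence, an exact mean match can repel PST training at arbitrarily large Ω, including in the repressilator. Cancelling the leading local error removes the bias but leaves the noise. A rank-one change of the backward rule removes both. It needs no knowledge of the cycle and gives the frequency sensitivity from one trajectory, with relative error O(1/cycles + 1/Ω) up to exponentially long horizons.

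## Introduction

Chemical oscillators keep time imperfectly. Amplitude fluctuations relax, but phase fluctuations accumulate, so an ensemble of system size Ω dephases after a number of cycles proportional to Ω. Records of this length are particularly informative about the period, because its effect on the mean trace grows until dephasing erases the oscillation.

Straight-through estimators allow such models to be fitted by backpropagation through exact stochastic simulation (1–4). The PST estimator of Vilar and Saiz (1) differentiates the normalized propensities. They identify its leading error at one reaction as a contraction of downstream curvature with a derivative of the jump covariance, and show that it is O(1/Ω). They also show that exact mean matches are stationary under training. Their oscillators are trained on short segments or on a single period.

We ask whether PST still differentiates the phase correctly over the coherence time. The phase direction is neutral, so local errors in this direction are never damped. We find that in general it does not. We derive the limiting law and bias for networks of any dimension, show that mean matches can be unstable, and construct a backward rule that is correct on this scale.

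Earlier system-size analysis of sensitivity estimators concerns fixed horizons (5). Burger et al. (4) relate Gumbel-Softmax variance growth to a Lyapunov exponent in an association reaction. Diffusion of the forward phase is known (6, 7), and multiplicative noise in phase perturbations underlies common-noise synchronization (8). The second-order categorical rule examined below comes from Refs. (9, 10). Separating a sensitivity into a time shift and a bounded remainder is classical for deterministic flows (11, 12). The contributions here are the limit law of the backward pass, the resulting bias and instability, and an event-by-event time-shift separation with an error bound uniform in the horizon.

## Results

### Two clocks and two loop integrals

Consider jumps $\nu_j\in\mathbb Z^N$ and propensities $a_j=\Omega\,\alpha_j(x/\Omega;\theta,\varepsilon)$, where $\varepsilon=1/\Omega$. The scalar θ describes any direction in parameter space, and derivatives are taken at θ = 0. We assume the following.

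- **A1.** After conserved quantities are eliminated, the jumps span $\mathbb R^N$. At θ = ε = 0, the equation $\dot z=\sum_j\alpha_j\nu_j$ has an exponentially stable periodic orbit Γ. The $\alpha_j$ are smooth and positive near $\Gamma\times\{(0,0)\}$.
- **A2.** At each state, each propensity is either zero for all θ or positive and $C^1$ in θ. In the latter case $|\partial_\theta\log a_j|$ is bounded uniformly in the state and Ω.
- **A3.** The initial concentration $Z_0$ is deterministic, independent of θ, and within $O(\sqrt\varepsilon)$ of Γ.

Write $\kappa=1/\sum_j\alpha_j$ and $\pi_j=\kappa\alpha_j$, and set

$$\mu=\sum_j\pi_j\nu_j,\qquad Q=\sum_j\pi_j\nu_j\nu_j^{\mathsf T},\qquad \Sigma=Q-\mu\mu^{\mathsf T}.$$

The simulator has an event clock (ℓ = 1) and a physical clock (ℓ = 2):

$$Z_{n+1}=Z_n+\varepsilon\nu_{J_n},\qquad \tau_{\ell,n+1}=\tau_{\ell,n}+\varepsilon\kappa_\ell(Z_n)E_{\ell,n}.$$

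Here $J_n\sim\pi(Z_n)$, $\kappa_1=E_{1,n}=1$, $\kappa_2=\kappa$, and the $E_{2,n}$ are independent unit exponentials. Both clocks start at zero. Backpropagation assigns derivatives $D_n$ to the state and $T_{\ell,n}$ to the clocks, also starting at zero:

$$D_{n+1}=D_n+\varepsilon(A_{J_n}D_n+A^\theta_{J_n}),\qquad T_{\ell,n+1}=T_{\ell,n}+\varepsilon E_{\ell,n}(\nabla\kappa_\ell\cdot D_n+\partial_\theta\kappa_\ell).\tag{1}$$

With $\partial=(\partial_z,\partial_\theta)$, we treat the family

$$(A_j,A_j^\theta)=(1-\eta)\,\partial\mu+\eta\,(\nu_j-\mu)\,\partial\log\pi_j .$$

PST is η = 0. The zero-temperature Gumbel-Rao rule (9), equivalently ReinMax at unit temperature (10), is η = 1/2.

The cycle persists for small θ and ε. Each clock has an asymptotic phase $\Theta_\ell$ modulo 2π (6, 13), smooth in $(z,\theta,\varepsilon)$ near Γ, satisfying

$$\mu\cdot\nabla\Theta_\ell=\omega_\ell\kappa_\ell .\tag{2}$$

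The period is $2\pi/\omega_2$, and a cycle contains about $2\pi\Omega/\omega_1$ events. The frequency sensitivities, expressed per unit of event clock, are

$$q_\ell=\omega_1\,\partial_\theta\log\omega_\ell .$$

The error of PST is governed by the loop integrals

$$c_\ell=-\frac1{4\pi}\oint_\Gamma\nabla^2\Theta_\ell:d\Sigma,\qquad \rho_\ell=-\frac1{4\pi}\oint_\Gamma\nabla\Theta_\ell^{\mathsf T}\,d\Sigma\,\nabla\Theta_\ell ,\tag{3}$$

where $X:Y=\operatorname{tr}(X^{\mathsf T}Y)$. They do not depend on the parameter direction.

### Limit law of the differentiated phase

Lift the phases along the trajectory. The phase deviation and its rescaled backpropagated derivative are

$$\phi_{\ell,n}=\Theta_\ell(Z_n)-\Theta_\ell(Z_0)-\omega_\ell\tau_{\ell,n},\qquad y_{\ell,n}=\varepsilon[\nabla\Theta_\ell(Z_n)\cdot D_n-\omega_\ell T_{\ell,n}].$$

Let γ(ϑ) parametrize the cycle by $\Theta_1$. A prime denotes $d/d\vartheta$, and ⟨·⟩ is the average over ϑ. With $R_\ell=\nabla\Theta_\ell\circ\gamma$, define the centered one-event variables

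$$\begin{aligned}u_\ell&=R_\ell\cdot(\nu_J-\mu)-\omega_\ell\kappa_\ell(E_\ell-1),\\ w_\ell&=R_\ell'\cdot(\nu_J-\mu)+R_\ell\cdot(A_J-\nabla\mu)\gamma'-\omega_\ell\kappa_\ell'(E_\ell-1).\end{aligned}$$

Let $(U_1,U_2,W_1,W_2)$ be Brownian motion whose covariance is the cycle average of the covariance of $(u_1,u_2,w_1,w_2)$. Put $\sigma_\ell^2=\langle\mathbb Eu_\ell^2\rangle$, $v_\ell=\langle\mathbb Ew_\ell^2\rangle$ and $g_\ell=\frac12\langle\nabla^2\Theta_\ell:Q\rangle$. Coefficients of limits are evaluated at ε = 0.

Let ζ be the first exit of $Z_n$ from a small fixed tube around Γ. Section S1 shows that $\mathbb P(\zeta\le n)\le Cne^{-c_0\Omega}$ for some $c_0>0$.

**Theorem 1.** *As Ω → ∞, the processes $(\phi_{\ell,n},y_{\ell,n})_{\ell=1,2}$ at $n=\lfloor s\Omega^2\rfloor\wedge\zeta$ converge in law on bounded intervals of s, with all moments, to*

$$\Phi_\ell=g_\ell s+U_\ell,\qquad dY_\ell=q_\ell\,ds+Y_1\big[(1-2\eta)c_\ell\,ds+dW_\ell\big],\quad Y_\ell(0)=0.\tag{4}$$

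The correct phase sensitivity is $q_\ell s$, as Theorem 2 confirms. PST instead gives

$$Y_1(s)=q_1\int_0^se^{W_1(s)-W_1(u)+(c_1-v_1/2)(s-u)}\,du,$$

with $v_1>0$ for every network (Section S2). Suppose $q_1\neq0$. If $c_1>v_1/2$, this expression grows exponentially. If $c_1<v_1/2$, it saturates. Dufresne's identity (14) states that $\int_0^\infty e^{W_1(u)-bu}du$ has the law of $2/(v_1\mathsf G)$ for $b>0$, with $\mathsf G$ a gamma variable of shape $2b/v_1$. By time reversal, $Y_1(s)$ therefore tends to an inverse-gamma law with tail exponent $1-2c_1/v_1$.

### The bias has the same order as the gradient

Let f be smooth with polynomial growth. We consider two readouts:

$$F=f(Z_n),\quad t=\varepsilon n\quad(\ell=1),\qquad\qquad F=\frac1h\int_t^{t+h}f(Z(t'))\,dt'\quad(\ell=2).$$

The second is the bin average of Ref. (1), with h fixed. In both cases let $\varepsilon\omega_\ell t\to\omega_1s$ with $s>0$.

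Let $\mathsf f(\psi)=\sum_k\mathsf f_ke^{ik\psi}$ be the value of the readout on the deterministic cycle when the phase at time t is ψ. Set

$$\psi=\Theta_\ell(Z_0)+\omega_\ell t,\qquad C_k=ik\,\mathsf f_k\,e^{ik(\psi+g_\ell s)-k^2\sigma_\ell^2s/2}.$$

Let $\widehat{\mathcal G}$ be the backpropagated derivative of F, averaged over B independent trajectories.

**Theorem 2.** *If $B\to\infty$ and $\log B=o(\Omega)$, then*

$$\varepsilon\,\partial_\theta\mathbb EF=\sum_kC_k\,q_\ell s+o(1),\tag{5}$$

$$\varepsilon\,\widehat{\mathcal G}=\sum_kC_k\Big[q_\ell s+(1-2\eta)\,q_1(c_\ell+ik\rho_\ell)\,\mathcal E(\beta_{\ell k},s)\Big]+o_{\mathbb P}(1),\tag{6}$$

*where $\mathcal E(\beta,s)=\int_0^s(s-u)e^{\beta u}du$ and $\beta_{\ell k}=(1-2\eta)c_1+ik\langle\mathbb Eu_\ell w_1\rangle$.*

PST is thus correct to leading order for all s and all harmonics exactly when $q_1=0$ or $c_\ell=\rho_\ell=0$. Even in physical time, its bias is driven by $q_1$, the sensitivity of the number of events per cycle. A parameter that leaves the period unchanged can receive a spurious gradient of order Ω.

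For a solvable example, take two species with jumps $\pm e_1,\pm e_2$ and $\alpha_{\pm m}=\frac14\pm\frac12b_m$ near the cycle. In a complex coordinate centered inside the positive quadrant, let

$$b(z)=i\omega z+(1-i\varsigma)(1-|z|^2)z,\qquad 0<\omega<\tfrac12,$$

and let θ vary ω. Then $\kappa=1$, $\Theta_\ell=\arg z+\varsigma\log|z|$ and $\Sigma=I/2-bb^{\mathsf T}$. Eq. (3) gives $c_\ell=\omega^2$ and $\rho_\ell=-\varsigma\omega^2$. PST multiplies the kth harmonic of the true gradient by

$$\frac{e^{\beta s}-1}{\beta s},\qquad\beta=\omega^2(1-ik\varsigma).$$

For ς = 0 and ω = 0.45, the factor is 1.54 when the mean oscillation in physical time has decayed to 1/e. For ς ≠ 0, the real part of the first-harmonic factor is negative at $s=\pi/(|\varsigma|\omega^2)$.

### Exact mean matches can repel training

Consider least-squares matching of the means of K bin averages $F_1,\dots,F_K$, equally spaced over one period after t, to their values at θ = 0. With population residuals, the PST update linearizes to

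$$\dot\theta=-\Lambda\theta,\qquad\Lambda=\frac1K\sum_m\widehat{\mathcal G}_m\,\partial_\theta\mathbb EF_m .$$

For the exact gradient, Λ is a sum of squares. Call a model *independently tunable* if its parameter directions realize every pair $(q_1,q_2)$.

**Theorem 3.**

*(a) Suppose the model is independently tunable, $c_2\ne0$, and $\mathsf f$ is nonconstant. For every sufficiently small $s>0$, and for all but isolated $s>0$, there are a parameter direction, K, and $c_0>0$ such that PST gives $\Lambda\le-c_0\Omega^2$ with probability tending to one.*

*(b) Every mass-action oscillator satisfying A1 without conservation laws is independently tunable through its rate constants. If it has $c_2=0$, an arbitrarily slow added pair of mass-action reactions makes $c_2\ne0$ without changing the rate equation.*

*(c) For the repressilator of Refs. (1, 4), with Ω the fixed-point copy number, $c_2\to71/180$ at the onset of oscillation. Near onset it is independently tunable through $(k_p,K_d)$.*

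### Second-order local accuracy leaves multiplicative noise

At η = 1/2 the bias in Eq. (6) vanishes, but the phase derivative remains random. Itô's formula gives $\mathbb EY_1^2=2q_1^2\mathcal E(v_1,s)$, which grows exponentially when $v_1>0$. Section S2 shows that

$$v_\ell\ \ge\ \Big\langle\big[\big(\sqrt{\mathbb Eu_\ell^2}\,\big)'\big]^2\Big\rangle\qquad(\eta=\tfrac12).\tag{7}$$

This rule therefore has multiplicative noise whenever the phase noise varies around the cycle.

### Anchoring the backward pass removes bias and multiplicative noise

A deterministic flow carries its velocity vector exactly to the velocity at later times. We impose the same property at every random event. Decompose

$$D_n=D_n^\perp+\lambda_n\mu(Z_n),\qquad\lambda_n=\frac{\mu(Z_n)\cdot D_n}{|\mu(Z_n)|^2}.$$

The *anchored rule* applies PST to $D_n^\perp$ and transports the remainder exactly:

$$\begin{aligned}D_{n+1}&=D_n^\perp+\varepsilon(\nabla\mu\,D_n^\perp+\partial_\theta\mu)+\lambda_n\mu(Z_{n+1}),\\ T_{\ell,n+1}&=T_{\ell,n}+\varepsilon E_{\ell,n}(\nabla\kappa_\ell\cdot D_n^\perp+\partial_\theta\kappa_\ell)+\lambda_n[\kappa_\ell(Z_{n+1})-\kappa_\ell(Z_n)].\end{aligned}\tag{8}$$

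Neither the cycle nor its phase appears in the rule.

**Theorem 4.** *Under Eq. (8), for each $p\ge2$, all sufficiently large Ω, and every n,*

$$\big\|(y_{\ell,n}-q_\ell\varepsilon^2n)\,\mathbf 1_{n\le\zeta}\big\|_{L^p}\le C_p\,\varepsilon\,(1+\varepsilon^2n).\tag{9}$$

*Theorem 1 holds with the deterministic limit $Y_\ell=q_\ell s$, and Eq. (6) holds without its bias term.*

The number of cycles is proportional to εn. For $q_\ell\ne0$, one trajectory thus gives the frequency sensitivity with relative error O(1/cycles + 1/Ω). The restriction $n\le\zeta$ holds with probability tending to one up to exponentially large n.

## Discussion

The covariance term found in Ref. (1) integrates around an oscillation to the quantities in Eq. (3). Increasing Ω reduces the error per cycle but lengthens the coherence time in the same proportion, so the error at the coherence time persists. Anchoring removes it by preserving time-translation symmetry in the backward pass.

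The results are asymptotic, and we report no simulations. They do not conflict with the short-horizon benchmarks of Ref. (1). Theorem 3 concerns training along a suitable one-parameter family and does not assert instability when all parameters are free. Species whose copy numbers stay bounded, such as single promoters, are outside A1. The anchored rule retains a bias at finite Ω.

## Materials and Methods

### Simulation and readout conventions

For Theorems 2 and 3, each trajectory has $\bar n=\lfloor\bar s\Omega^2\rfloor$ event slots, with $\bar s>s$. The last state is continued after absorption or the final slot. Bin averages are differentiated through states and event times, with the search indices held fixed, as in Ref. (1).

### Implementation of the anchored rule

Let bars denote stopped gradients, and define $\lambda=\bar\mu_n\cdot(z-\bar z)/|\bar\mu_n|^2$. Apply an ordinary PST step to $(z-\lambda\bar\mu_n,\ \tau-\lambda\bar\kappa_n)$, then add $\lambda(\bar\mu_{n+1},\bar\kappa_{n+1})$.

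The value of λ is zero, so the trajectory is unchanged, and differentiation gives Eq. (8). Reverse mode handles all parameters together at a constant multiple of the cost of PST. Near zeros of μ, λ can be multiplied by a cutoff equal to one on the tube.

# SI Appendix

## Supplementary Theory

### S1. Notation and confinement

Write Δ for a one-event increment and $\mathbb E_n$ for conditional expectation before that event. One-step relations hold on $\{n<\zeta\}$, and processes are stopped at ζ unless stated otherwise. Positive constants $C,c_0$ may change between lines and do not depend on ε or n. In Sections S3–S5 they may depend on $\bar s$.

Let $\varphi_t$ be the flow of μ, and put

$$\delta(z)=z-\gamma(\Theta_1(z)),\qquad P=I-\mu\nabla\Theta_1^{\mathsf T}/\omega_1 .$$

On the cycle, P projects onto the stable Floquet subspace. We can therefore choose $t_0$ and the tube so that, on a slightly larger tube,

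$$|\delta(\varphi_{t_0}z)|\le\tfrac12|\delta(z)|,\qquad|\nabla\varphi_{t_0}(z)x|\le\tfrac12|x|\quad\text{for }x\in\operatorname{range}P(z).$$

The function $\mathcal V=\int_0^{t_0}|\delta\circ\varphi_t|^2dt$ is comparable to $|\delta|^2$. It satisfies $\mu\cdot\nabla\mathcal V\le-c_0\mathcal V$ and $|\nabla\mathcal V|^2\le C\mathcal V$. For a small fixed $a>0$, Hoeffding's lemma gives

$$\mathbb E_ne^{a\Delta\mathcal V/\varepsilon}\le e^{-c_0\mathcal V+C\varepsilon}.$$

Separate the cases in which $\mathcal V/\varepsilon$ is above or below a large constant. This yields

$$\mathbb E_ne^{a\mathcal V(Z_{n+1})/\varepsilon}\le(1-\varepsilon)e^{a\mathcal V(Z_n)/\varepsilon}+C\varepsilon.$$

By A3, $\mathbb E[e^{a\mathcal V(Z_n)/\varepsilon};n\le\zeta]\le C$ for all n. Consequently,

$$\|\delta(Z_n)\mathbf 1_{n\le\zeta}\|_p\le C_p\sqrt\varepsilon,\qquad\mathbb P(\zeta\le n)\le Cne^{-c_0/\varepsilon}.\tag{S1}$$

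Differentiating Eq. (2) gives $(\mu\cdot\nabla)P+P\nabla\mu=\nabla\mu\,P$. The positive definite matrix $M=\int_0^{t_0}\nabla\varphi_t^{\mathsf T}\nabla\varphi_t\,dt$ satisfies, for $x\in\operatorname{range}P$,

$$x^{\mathsf T}[(\mu\cdot\nabla)M+2M\nabla\mu]x=|\nabla\varphi_{t_0}x|^2-|x|^2\le-\tfrac12|x|^2.\tag{S2}$$

### S2. One-event increments

Put $d=\varepsilon D_n$, $r=1+|d|$, $\partial_d=d\cdot\nabla$, $H_\ell=\nabla^2\Theta_\ell$, $\nu=\nu_{J_n}$ and $A=A_{J_n}$. Taylor expansion gives

$$\Delta\phi_\ell=\varepsilon\{\nabla\Theta_\ell\cdot\nu-\omega_\ell\kappa_\ell E_\ell\}+\tfrac12\varepsilon^2H_\ell[\nu,\nu]+O(\varepsilon^3),\tag{S3}$$

$$\begin{aligned}\Delta y_\ell={}&\varepsilon\{H_\ell[\nu,d]+\nabla\Theta_\ell\cdot Ad-\omega_\ell E_\ell\partial_d\kappa_\ell\}\\&+\varepsilon^2\{\nabla\Theta_\ell\cdot A^\theta-\omega_\ell E_\ell\partial_\theta\kappa_\ell+\tfrac12\partial_dH_\ell[\nu,\nu]+H_\ell[\nu,Ad]\}+O(\varepsilon^3r).\end{aligned}\tag{S4}$$

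Since $\mathbb E_n(A,A^\theta)=\partial\mu$, both terms of order ε have conditional mean zero, by Eq. (2) and its derivative. Also $\sum_j\partial_d\pi_j(\nu_j-\mu)(\nu_j-\mu)^{\mathsf T}=\partial_d\Sigma$, so

$$\mathbb E_n[\nu(Ad)^{\mathsf T}]=\mu(\partial_d\mu)^{\mathsf T}+\eta\,\partial_d\Sigma.\tag{S5}$$

Substituting this and $Q=\Sigma+\mu\mu^{\mathsf T}$ in Eq. (S4) gives

$$\mathbb E_n\Delta y_\ell=\varepsilon^2\big\{p_\ell+\tfrac12\partial_d(H_\ell:Q)-(\tfrac12-\eta)H_\ell:\partial_d\Sigma\big\}+O(\varepsilon^3r),\tag{S6}$$

where $p_\ell=\nabla\Theta_\ell\cdot\partial_\theta\mu-\omega_\ell\partial_\theta\kappa_\ell$.

The θ-derivative of Eq. (2) shows that $p_\ell=\kappa_\ell\partial_\theta\omega_\ell-\mu\cdot\nabla\partial_\theta\Theta_\ell$. Since $\omega_\ell\kappa_\ell=\omega_1+\mu\cdot\nabla(\Theta_\ell-\Theta_1)$,

$$p_\ell=q_\ell+\mu\cdot\nabla\chi_\ell,\qquad\chi_\ell=(\partial_\theta\log\omega_\ell)(\Theta_\ell-\Theta_1)-\partial_\theta\Theta_\ell.\tag{S7}$$

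Both phases wind once, so $\chi_\ell$ is single-valued on the tube. Hence $\langle p_\ell\rangle=q_\ell$.

Eq. (S5) and the independence of J and E also give

$$\mathbb Eu_\ell w_\ell=\tfrac12(\mathbb Eu_\ell^2)'-(\tfrac12-\eta)R_\ell^{\mathsf T}\Sigma'R_\ell,\qquad\langle\mathbb Eu_\ell w_\ell\rangle=(1-2\eta)\rho_\ell.\tag{S8}$$

The matrix Σ is positive definite on Γ. Indeed, a null vector has the same inner product with every jump. Periodicity forces this common value to be zero, and A1 then forces the vector to be zero.

For η = 1/2, Cauchy–Schwarz applied to Eq. (S8) now proves Eq. (7). For η = 0, we have $v_1=\langle R_1'^{\mathsf T}\Sigma R_1'\rangle>0$, because $\oint R_1\cdot dz=2\pi$ prevents $R_1$ from being constant.

### S3. Alignment with the cycle

Let $x=P(Z_n)d$, so that $d=x+y_1\mu/\omega_1$. The commutation relation for P gives

$$\Delta x=O(\varepsilon r),\qquad\mathbb E_n\Delta x=\varepsilon\nabla\mu\,x+O(\varepsilon^2r).$$

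By Eq. (S2), $G=x^{\mathsf T}M(Z_n)x$ satisfies

$$\mathbb E_n\Delta G\le-c_0\varepsilon G+C\varepsilon^2r^2,\qquad|\Delta G|\le C(\varepsilon r\sqrt G+\varepsilon^2r^2).\tag{S9}$$

The quantity $\mathcal H=1+y_1^2+G$ is comparable to $r^2$. Eqs. (S4), (S6) and (S9) give $|\Delta\mathcal H|\le C\varepsilon\mathcal H$ and $\mathbb E_n\Delta\mathcal H\le C\varepsilon^2\mathcal H$. Thus $\mathbb E_n\Delta(\mathcal H^p)\le C_p\varepsilon^2\mathcal H^p$ for each positive integer p. Every moment of r is therefore bounded for $n\le\bar n$.

Now expand $(G+\Delta G)^p$. The conditional error terms are bounded by multiples of $(\varepsilon^2r^2)^mG^{p-m}$ with $1\le m\le p$. Young's inequality gives

$$\mathbb E_n\Delta(G^p)\le-c_0\varepsilon G^p+C_p\varepsilon^{p+1}r^{2p}.$$

Iteration from $G=0$ proves

$$\|x_n\mathbf 1_{n\le\zeta}\|_p\le C_p\sqrt\varepsilon\qquad(n\le\bar n).\tag{S10}$$

Summing high moments over n shows that $\max_{n\le\bar n\wedge\zeta}(|x_n|+|\delta(Z_n)|)\to0$ in every $L^p$.

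### S4. Averaging and proof of Theorem 1

To obtain the exact gradient as well, adjoin the rescaled score $L_n$, defined by $L_0=0$ and

$$\Delta L=\varepsilon\xi,\qquad\xi=\partial_\theta\log\pi_J+(E_2-1)\,\partial_\theta\log\kappa.$$

It is a martingale, and direct calculation gives $\mathbb Eu_\ell\xi=p_\ell$.

Let $X=(\phi_1,\phi_2,y_1,y_2,L)$. In every $L^p$, its increments are $O(\varepsilon)$ and their conditional means are $O(\varepsilon^2)$. Burkholder's inequality gives

$$\|X_m-X_n\|_p\le C_p\varepsilon\sqrt{m-n}\qquad(n\le m\le\bar n).$$

The rescaled processes are therefore tight, their limits are continuous, and their maxima have bounded moments.

Put $\vartheta_n=\Theta_1(Z_n)$. In the first two conditional moments of ΔX, replace $Z_n$ by $\gamma(\vartheta_n)$ and d by $y_1\gamma'(\vartheta_n)$. By Eqs. (S1) and (S10), this costs $O(\varepsilon^{5/2})$ in $L^1$. For $\Psi\in C_c^\infty(\mathbb R^5)$ it follows that

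$$\mathbb E_n\Delta\Psi(X)=\varepsilon^2\mathcal A_{\vartheta_n}\Psi(X_n)+O_{L^1}(\varepsilon^{5/2}).$$

The diffusion operator $\mathcal A_\vartheta$ has the covariance of $(u_1,u_2,y_1w_1,y_1w_2,\xi)$. Its drift is $\frac12H_\ell:Q$ in $\phi_\ell$ and zero in L. Its drift in $y_\ell$ is

$$p_\ell+y_1\big[\tfrac12(H_\ell:Q)'-(\tfrac12-\eta)H_\ell:\Sigma'\big],$$

whose cycle average is $q_\ell+(1-2\eta)c_\ell y_1$.

We remove the fast phase with a perturbed test function (15). Choose $\Psi_1(\vartheta,X)$ smooth, periodic in ϑ and compactly supported in X, with

$$\omega_1\partial_\vartheta\Psi_1=\langle\mathcal A\rangle\Psi-\mathcal A_\vartheta\Psi.$$

Since $\mathbb E_n\Delta\vartheta=\varepsilon\omega_1+O(\varepsilon^2)$,

$$\mathbb E_n\Delta(\Psi+\varepsilon\Psi_1)=\varepsilon^2\langle\mathcal A\rangle\Psi+O_{L^1}(\varepsilon^{5/2}).$$

The errors sum to $O(\sqrt\varepsilon)$, and stopping is negligible by Eq. (S1). Every limit thus solves the martingale problem for $\langle\mathcal A\rangle$. This is the martingale problem of an affine stochastic differential equation, so its solution is unique. Theorem 1 follows. The limit of L is a Brownian motion, jointly Gaussian with $U_\ell$, with covariation $q_\ell s$. ∎

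### S5. Readouts and proof of Theorem 2

Let $\dot F$ be the backpropagated derivative for one trajectory. We first show that, on $\{\zeta>\bar n\}$,

$$F=\mathsf f(\psi+\phi_\ell)+o_{L^2}(1),\qquad\varepsilon\dot F=y_\ell\,\mathsf f'(\psi+\phi_\ell)+o_{L^2}(1),\tag{S11}$$

with $\phi_\ell,y_\ell$ evaluated at $\lfloor s\Omega^2\rfloor$. For ℓ = 1, this follows from $\varepsilon\dot F=\nabla f\cdot d$ and Eqs. (S1) and (S10).

For ℓ = 2, write $\tau_n=\tau_{2,n}$ and $e_n=\varepsilon T_{2,n}$. Let $I_n$ indicate that $t<\tau_n\le t+h$ and $n<\bar n\wedge\zeta$. Both $\varepsilon\sum I_n$ and $\max(|d_n|+|e_n|)$ have bounded moments, the former by Poisson domination. Moreover,

$$\omega_2\tau_n-\omega_1\varepsilon n=\phi_{1,n}-\phi_{2,n}+O(1).$$

With probability tending to one, the bin therefore ends before the last slot, and its indices satisfy $\varepsilon^2n=s+o(1)$. Tightness makes $\phi_2$ and $y_2$ asymptotically constant on the bin. This proves the first relation in Eq. (S11).

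Differentiating the bin integral gives

$$\varepsilon h\dot F=\varepsilon\sum_nI_n\nabla f(Z_n)\cdot(\kappa E_{2,n}d_n-\nu_{J_n}e_n)+o_{L^2}(1).$$

The error consists of the end intervals and Taylor remainders, and is $O(\varepsilon\log\Omega)$ in $L^2$. Replacing $E_{2,n}$ by 1 and $\nu_{J_n}$ by μ removes a martingale with second moment $O(\varepsilon)$, because $I_n$ is known before event n. Eq. (2) and $d=x+y_1\mu/\omega_1$ imply

$$\kappa d-\mu e=\mu\,y_2/\omega_2+O(|x|).$$

The same martingale estimate gives

$$\varepsilon\sum_nI_n\nabla f\cdot\mu=f(Z(t+h))-f(Z(t))+o_{L^2}(1).$$

The difference on the right is $\omega_2h\,\mathsf f'(\psi+\phi_2)+o_{\mathbb P}(1)$. The moment bounds upgrade convergence in probability to $L^2$, proving Eq. (S11).

*Exact gradient.* At fixed Ω there are finitely many reaction sequences and F is bounded. Differentiating their densities gives $\varepsilon\partial_\theta\mathbb EF=\mathbb E[FL_{\bar n}]$, with L unstopped.

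By A2, $L_{\bar n}$ is bounded in $L^2$. Since $|F|$ is at most polynomial in Ω, Eq. (S1) makes the exit event negligible. Section S4 and Gaussian integration by parts now give

$$\varepsilon\partial_\theta\mathbb EF=q_\ell s\,\mathbb E\mathsf f'(\psi+\Phi_\ell(s))+o(1).$$

This is Eq. (5). Convergence is uniform in ψ by compactness of the circle.

*Backpropagated gradient.* All B trajectories remain in the tube with probability tending to one. Eq. (S11) and Chebyshev's inequality give

$$\varepsilon\widehat{\mathcal G}=\mathbb E[Y_\ell\,\mathsf f'(\psi+\Phi_\ell)]+o_{\mathbb P}(1).$$

For fixed k, define $m_j(s)=\mathbb E[Y_je^{ik\Phi_\ell}]/\mathbb Ee^{ik\Phi_\ell}$. Itô's formula and Eq. (S8) yield

$$\frac{dm_1}{ds}=q_1+\beta_{\ell k}m_1,\qquad\frac{dm_\ell}{ds}=q_\ell+(1-2\eta)(c_\ell+ik\rho_\ell)m_1.$$

Solving from zero and summing the Fourier series proves Eq. (6). ∎

### S6. Proof of Theorem 3(a) and (b)

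Put $b_k=k^2|\mathsf f_k|^2e^{-k^2\sigma_2^2s}$ and

$$S_0(s)=\sum_kb_k>0,\qquad S_1(s)=\sum_kb_k\operatorname{Re}\big[(c_2+ik\rho_2)\mathcal E(\beta_{2k},s)\big].$$

Neither depends on the parameter direction. By Theorem 2, $\varepsilon^2\Lambda$ equals a K-point Riemann sum over the phase, up to $o_{\mathbb P}(1)$. Parseval's identity shows that this sum tends as K → ∞, uniformly in ψ, to

$$q_2s\,[q_2s\,S_0+q_1S_1].$$

Dominated convergence gives $S_1/s^2\to c_2S_0(0)/2\ne0$ as $s\to0$. The Gaussian factors make $S_1$ analytic for $s>0$, so its zeros are isolated. Wherever $S_1\ne0$, choose $q_2=1$ and $q_1=-2sS_0/S_1$. The limit is then $-s^2S_0<0$, and a sufficiently large fixed K proves (a).

For (b), multiplying all rate constants by $e^\theta$ gives $(q_1,q_2)=(0,\omega_1)$. Multiplying each rate constant of reaction order m by $e^{(1-m)\theta}$ replaces the limiting $\alpha_j(z)$ by $e^\theta\alpha_j(e^{-\theta}z)$. This preserves the period and multiplies the events per cycle by $e^\theta$, giving $(-\omega_1,0)$. The model is therefore independently tunable.

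Now add two reactions with jumps ±ν, a common reactant complex $\mathbf m\ge|\nu|$ componentwise, and a common rate constant k. The rate equation and $\Theta_2$ are unchanged. Integration by parts in Eq. (3) gives

$$\partial_kc_2\big|_{k=0}=\frac1{2\pi}\oint_\Gamma\kappa z^{\mathbf m}\,(\nu\nu^{\mathsf T}-Q+2\mu\mu^{\mathsf T}):dH_2 .$$

Suppose this vanishes for every ν and $\mathbf m$. Every species is consumed by some reaction, so A1 places Γ in the open orthant. Polynomial approximation then forces

$$(\nu\nu^{\mathsf T}-Q+2\mu\mu^{\mathsf T}):H_2'=0\quad\text{on }\Gamma.$$

Comparing ν with 2ν shows that $H_2$ is constant on Γ. Hence $\nabla\Theta_2=H_2z+\text{const}$ there. Symmetry of $H_2$ gives $\oint\nabla\Theta_2\cdot dz=0$, whereas this integral is 2π. Some added pair therefore changes $c_2$ to first order. ∎

### S7. Worked repressilator calculation and proof of Theorem 3(c)

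Symbols introduced in this section are local. With $k_p=\Omega(1+\xi)$ and $K_d=\Omega\xi^{-1/3}$, the rate equation is

$$\dot z_j=\frac{1+\xi}{1+\xi z_{j-1}^3}-z_j,\qquad j\in\mathbb Z_3.$$

The Hopf point is ξ = 2. There the production rate at $1+x$ is $1-2x+2x^2-\frac23x^3+O(x^4)$. Put $\chi=e^{-2\pi i/3}$ and $z_j=1+m+a\chi^{-j}+\bar a\chi^j$. Then

$$\begin{aligned}\dot a&=i\sqrt3\,a+2\chi(2ma+\bar a^2-|a|^2a-m^2a-m\bar a^2)+\cdots,\\ \dot m&=-3m+2m^2+4|a|^2+\cdots.\end{aligned}$$

The normal-form coordinate is

$$A=a+\tfrac43\chi ma+\beta\bar a^2+\cdots,\qquad\beta=-\tfrac13+\tfrac{i}{3\sqrt3}.$$

The coefficient of $|A|^2A$ in $\dot A$ is $\frac{10}3\chi+4\beta\bar\chi=-\frac53-\frac{23i}{3\sqrt3}$. The bifurcation is therefore supercritical. Let r be the radius of the cycle in A, and put $\varsigma=-23/(5\sqrt3)$.

The asymptotic phase is $\Theta_2=\operatorname{Re}[(\varsigma-i)\log A]$, up to a term whose Hessian on the cycle is O(1) as r → 0. For a truncated normal form, this follows by integrating the radial equation. The truncation order can be arbitrarily high. The first two phase derivatives solve linear equations in the monodromy matrix (Ref. 6, Remark 2.5), and their inverses grow only polynomially in 1/r because the weakest contraction is of order r². The discarded remainder is thus negligible.

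On the cycle, $A=re^{i\psi}$ to arbitrarily high order, $m=\frac43r^2+O(r^3)$, and $a=A-\beta\bar A^2+O(r^3)$. Since $\partial_{z_0}a=\partial_{z_0}\bar a=\partial_{z_0}m=\frac13$,

$$\partial_{z_0}^2\log A=\tfrac19\big(-A^{-2}+2\beta A^{-1}-4\beta\bar AA^{-2}\big)+O(1).$$

Use ψ for primes and averages, which is permitted because Eq. (3) does not depend on parametrization. The matrix Q is diagonal, with $Q_{jj}=\kappa(2z_j+\dot z_j)$. Also $\kappa=\frac16+O(r^2)$ and $\kappa'=O(r^3)$. Therefore

$$6Q_{00}'=(2i-\sqrt3)A-\tfrac{16}{3\sqrt3}A^2+\text{c.c.}+O(r^3).$$

Multiplying these expansions and averaging gives

$$\langle6Q_{00}'\,\partial_{z_0}^2\log A\rangle\to\tfrac29(\sqrt3-i),\qquad\langle6Q_{00}'\,\partial_{z_0}^2\Theta_2\rangle\to-\tfrac{56}{45}.$$

By cyclic symmetry, Q contributes $-\frac12\cdot\frac36\cdot(-\frac{56}{45})=\frac{14}{45}$ to $c_2$.

The term $-\mu\mu^{\mathsf T}$ contributes

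$$\langle H_2[\mu,\mu']\rangle=-\kappa^2\omega_2^2\langle R_2\cdot z'''\rangle+O(r)\to\tfrac1{12}.$$

Here we used $z'''=-z'+O(r^2)$, $R_2=O(1/r)$ and $R_2\cdot z'=1$. Hence $c_2\to\frac{14}{45}+\frac1{12}=\frac{71}{180}$.

Joint scaling of $k_p$ and $K_d$ gives $(q_1,q_2)=(-\omega_1,0)$. The critical eigenvalue has ξ-derivative $(1+i\sqrt3)/6$ at onset, so $\partial_\xi\omega_2\to(\sqrt3+\varsigma)/6\ne0$. These two directions establish independent tunability. ∎

### S8. Proof of Theorem 4

Under Eq. (8), put $x_n=P(Z_n)D_n$, now without the factor ε. Since $P\mu=0$,

$$x_n=P(Z_n)D_n^\perp,\qquad x_{n+1}=P(Z_{n+1})\big[D_n^\perp+\varepsilon(\nabla\mu\,D_n^\perp+\partial_\theta\mu)\big].$$

The vector $D_n^\perp$ is the orthogonal projection of $x_n$ away from μ, so $|D_n^\perp|\le|x_n|$. The growing coefficient $\lambda_n$ has disappeared from the recursion.

For $G=x^{\mathsf T}Mx$, the commutation relation and Eq. (S2) give, for small ε,

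$$|\Delta G|\le C\varepsilon(1+G),\qquad\mathbb E_n\Delta G\le-c_0\varepsilon G+C\varepsilon.$$

It follows that $\mathbb E_n\Delta(1+G)^p\le-c_0\varepsilon(1+G)^p+C_p\varepsilon$. Thus

$$\sup_n\|x_n\mathbf 1_{n\le\zeta}\|_p\le C_p.\tag{S12}$$

In $\Delta y_\ell$, the coefficient of $\varepsilon\lambda_n$ is the increment of $\mu\cdot\nabla\Theta_\ell-\omega_\ell\kappa_\ell$. It vanishes exactly by Eq. (2). What remains is Eq. (S4) with η = 0 and $d=\varepsilon D_n^\perp$.

By Eqs. (S6), (S7) and (S12), the process

$$y_{\ell,n}-q_\ell\varepsilon^2n-\varepsilon\chi_\ell(Z_n)$$

has increments $O(\varepsilon^2)$ and conditional mean increments $O(\varepsilon^3)$ in $L^p$, uniformly in n before exit. Burkholder's inequality bounds its stopped value by $C_p(\varepsilon+\varepsilon^2\sqrt n+\varepsilon^3n)$. This proves Eq. (9).

Taking p large and summing over $n\le\bar n$ shows that $y_{\ell,n}-q_\ell\varepsilon^2n$ and $\varepsilon x_n$ tend to zero uniformly before exit, in every $L^p$. The forward process is unchanged. These facts supply all the estimates used in Section S5, which now applies with $Y_\ell=q_\ell s$. ∎
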